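# Hodge Laplacians of point clouds on singular manifolds: the singular set has a spectrum of its own

Claude

*Autonomous unpublished manuscript*

## Abstract

Hodge Laplacians of Vietoris–Rips complexes extend the graph Laplacian from functions on data points to functions on edges, triangles and higher simplices. Their large-sample analysis has concentrated on smooth manifolds. On singular manifolds the graph Laplacian is known to lose information: an intersection of codimension two or more leaves no trace in its limiting spectrum.

We determine the limiting spectrum in every degree for samples from a manifold with boundaries, edges, intersections and, more generally, conical singularities along closed strata. The result holds for every vanishing radius that is large compared with the connectivity scale. In general the limit is larger than the Hodge Laplacian of the regular part. Each singular stratum adds Hodge Laplacians of its own, with coefficients in the cohomology of its link below the middle dimension. The corresponding eigenvectors concentrate on the stratum.

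For two manifolds meeting in codimension at least two, the limit in degree $k$ consists of the $k$-form spectra of the two manifolds and a $(k-1)$-form spectrum of their intersection.

## 1 Introduction

Spectral methods assume that the eigenvalues of a matrix built from data describe the space from which the data came. When that space is singular, one has to ask which of its features they describe. Belkin, Que, Wang and Zhou [4] raised this question for boundaries, edges and intersections. They showed that the graph Laplacian of a fixed function blows up near all three. They also argued informally that eigenfunctions are far less affected. A boundary should impose Neumann conditions, a fold should be invisible, and manifolds crossing in codimension two or more should behave as if disjoint.

The graph Laplacian is the degree zero member of a family, the combinatorial Hodge Laplacians of the Vietoris–Rips complex. In this paper we answer the question for the whole family. The first two predictions extend to every degree. The third fails in higher degrees, where the intersection reappears with its whole spectrum.

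**Related work.** In degree zero, Lu [15] proved spectral convergence of weighted graphs on glued manifolds. Bungert and Slepčev [7] proved it for random samples from two intersecting manifolds, including the decoupling in codimension at least two. Pal and Tewodrose [17] extended the pointwise analysis of [4].

In higher degrees, Dodziuk and Patodi [9] treated triangulations of smooth manifolds using Whitney forms. For samples from smooth manifolds, Lerch, Wahl and Zamolodtchikov [14] estimate Dirichlet forms. Lee and Maggs [13] obtain eigenvalue upper bounds and convergence of harmonic 1-forms on Rips complexes. Lê [12] recovers harmonic forms with a different empirical operator. None of these concerns singular spaces.

The closest continuum result known to us is that of Anné and Takahashi [3] on manifolds degenerating to an isolated conical point. The extra limit eigenvalues there are all zero, and a logarithmic normalization like ours appears. Albin, Rochon and Sher [1] treat degeneration along a stratum under a spectral gap condition on the links. Operators with coefficients in fibre cohomology are familiar from adiabatic limits [16].

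Our proof borrows several ideas: Whitney forms, the crushing of Rips complexes [11], Cheeger's radial homotopies [8], Verona's forms on stratified spaces [18], two-scale limits [2], and convergence of quadratic forms on varying spaces [19].

**Summary of results.** Take $n$ samples from a $d$-dimensional singular manifold. Let $\Delta_n^k$ be the unweighted Hodge Laplacian of their Rips complex of radius $\varepsilon$, divided by $n\varepsilon^{d+2}$. We show that its eigenvalues and eigenvectors converge to those of

$$\Delta^k_\Omega\ \oplus\ \bigoplus_S\ \bigoplus_{0\le j\le c/2-1}\Delta^{k-j-1}_{S,j}.$$

Here $\Delta_\Omega$ is a weighted Hodge Laplacian of the regular part, $S$ runs over the singular strata, and $c$ is the codimension of $S$. The operator $\Delta_{S,j}$ is a weighted Hodge Laplacian on $S$ with coefficients in the $j$-th reduced cohomology of the link.

**Boundary and edge.** Here $c=1$ and there are no extra terms. Boundaries produce absolute boundary conditions, and folds have no effect in any degree.

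**Intersection.** If $M_1$ and $M_2$ meet along $S$ with $c\ge2$, the limit is $\Delta^k_{M_1}\oplus\Delta^k_{M_2}\oplus\Delta^{k-1}_S$.

**Significant points and observations:**

**1. Scaling.** The extra eigenvalues have the same order as the ordinary ones. There are infinitely many when $S$ has positive dimension, and they can lie below the ordinary ones (Section 3.2).

**2. Contributions of singular points.** The extra eigenvectors asymptotically put all their mass on a vanishing fraction of the simplices.

**3. Shape near the singular set.** For $j<c/2-1$ this mass lies at distances of order $\varepsilon$ from $S$, and the weights are given by a variational problem on the tangent cone. For $j=c/2-1$ it spreads over all scales between $\varepsilon$ and $1$, and the weights are explicit.

**4. Impact on topology.** Small eigenvalues need not count Betti numbers. When all strata have $c\ge2$, those whose eigenvectors do not concentrate count intersection cohomology (Section 5).

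**5. Scope.** The singular strata must be disjoint closed manifolds, so corners and tangential contacts are not covered. We do not prove a rate of convergence.

## 2 Problem Setup

Let $X\subset\mathbb R^N$ be compact. Suppose it is the disjoint union of a smooth $d$-dimensional submanifold $\Omega$, $d\ge1$, and finitely many closed connected submanifolds of lower dimension, the *singular strata*. The constructions near different strata are independent. We therefore write as if there were one stratum $S$, of dimension $m$ and codimension $c=d-m$. With several strata, the contributions are added.

Let $r$ be the distance to $S$ and $\pi$ the nearest point map onto $S$. We call $X$ a *singular manifold* if there are a fibre bundle $\pi:Y\to S$, whose fibre $L$ is a nonempty closed manifold, and a diffeomorphism

$$Y\times(0,r_0)\to\Omega\cap\{r<r_0\},\qquad (y,r)\mapsto\pi(y)+r\,e(y,r).\tag{1}$$

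We require $e$ to be smooth on $Y\times[0,r_0]$, and each $e(\cdot,r)$ to embed the fibre over $s$ in the unit sphere normal to $S$ at $s$. The image $L_s$ at $r=0$ is the *link*. This includes the three classes of [4] and a fourth:

**1. Boundary-type:** $L$ is a point.

**2. Edge-type:** two sheets are glued along $S$ at a nonzero angle, and $L$ is two points.

**3. Intersection-type:** $S=M_1\cap M_2$ with $TS=TM_1\cap TM_2$, and $L$ is two disjoint $(c-1)$-spheres.

**4. Cone-type:** $L$ is any other closed manifold, as at the vertex of a quadratic cone.

The probability density $p$ is smooth and positive on $\Omega$, and up to $r=0$ in the coordinates (1). Different sheets may thus have different densities at $S$. The *tangent cone* is $X_s=T_sS+\{t\theta:t\ge0,\ \theta\in L_s\}$, with the measure $\mu_s=p(s,0,\theta)\,\mathrm{vol}$.

**Local coordinates.** Cover $S$ by finitely many coordinate balls $U$, each relatively compact in a chart trivializing $Y$. Then (1) gives coordinates $(s,r,\theta)$. After shrinking $r_0<1$, the following facts follow from (1).

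- The coordinates are bi-Lipschitz on $U\times\mathrm{cone}(L)$, and the metric is $g_S+dr^2+r^2g_{L_s}$ up to a factor $1+O(r)$. Balls of radius $t\le1$ centred on $X$ have volume comparable to $t^d$.
- As $\varepsilon\to0$, $(X-s)/\varepsilon$ converges to $X_s$, uniformly in $s$ and smoothly away from $T_sS$.
- If $r(x_n)/\varepsilon\to\infty$, then $(X-x_n)/\varepsilon$ converges smoothly to a plane along subsequences.

**Hodge Laplacian.** Draw $x_1,\dots,x_n$ independently from $p$. The Rips complex consists of the subsets of diameter at most $\varepsilon=\varepsilon_n$. Throughout we assume

$$\varepsilon\to0,\qquad \kappa:=n\varepsilon^d,\qquad \kappa/\log n\to\infty .$$

Let $C_n^k$ be the space of real $k$-cochains, viewed as alternating functions, with coboundary $\delta$ and norm

$$\|u\|^2=\frac1{n(\kappa\varepsilon^2)^k}\sum_\sigma u(\sigma)^2.\tag{2}$$

If $B_k$ are the signed incidence matrices, then

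$$\Delta_n^k=\delta^*\delta+\delta\delta^*=\frac{B_{k+1}B_{k+1}^T+B_k^TB_k}{n\varepsilon^{d+2}} .$$

In particular $\Delta_n^0$ is the unnormalized graph Laplacian.

We write $\tau=\log(1/\varepsilon)$. We fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Constants $C$ do not depend on $n$.

## 3 Limit Analysis of Hodge Laplacians on Singular Manifolds

The limit is the Laplacian of a Hilbert complex [6] with a regular part and a singular part.

**Regular part.** Put $A_0=1$ and, for $1\le k\le d$,

$$A_k=\frac1{(k+1)!\,k!^2}\int_{\mathrm{diam}\{0,v_1,\dots,v_k\}\le1}\det\big((v_i)_j\big)_{i,j\le k}^2\,dv_1\cdots dv_k,\qquad v_i\in\mathbb R^d.\tag{3}$$

Give $k$-forms on $\Omega$ the squared norm $A_k\int|\omega|^2p^{k+1}$. Call a form *basic* on a set if it equals $\pi^*\beta$ there, for a smooth form $\beta$ on $S$. Let $\mathcal V$ be the space of smooth forms on $\Omega$ that are basic near $S$. The closure of $d$ on $\mathcal V$ defines a Hilbert complex $\mathcal H_\Omega$ with Laplacian $\Delta_\Omega$.

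**Singular part.** For each integer $0\le j\le c/2-1$, let $\mathcal L^j$ be the flat bundle over $S$ with fibre $\widetilde H^j(L_s;\mathbb R)$. Let $\mathcal H^k_{S,j}$ be the space of $L^2$ forms of degree $k-j-1$ on $S$ with values in $\mathcal L^j$. Its squared norm is $\int_S|\alpha|_s^2$, with $|\cdot|_s$ defined as follows.

Let $\hat\alpha_s\in\Lambda^{k-j-1}T_s^*S\otimes\Omega^j(L_s)$ be the closed representative of $\alpha_s$ that minimizes $\int_{L_s}|\hat\alpha_s|^2p^{k+1}$. It is harmonic on $L_s$ for the weight $p^{k+1}$, and has weighted mean zero if $j=0$. In the *critical* case $j=c/2-1$, put

$$|\alpha|_s^2=A_k\int_{L_s}|\hat\alpha_s|^2p^{k+1}.\tag{4}$$

In the *subcritical* case $j<c/2-1$, we use the Rips complex of the tangent cone. Let $\mathcal C_s^k$ be the Hilbert space of alternating functions of $(k+1)$-tuples in $X_s$ of diameter at most $1$ that are invariant under translation by $T_sS$. Its norm is

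$$\|z\|_s^2=\frac1{(k+1)!}\int\zeta(v_0)\,z(v)^2\,d\mu_s^{\otimes(k+1)}(v).$$

Here $\zeta\ge0$ is a radial bump function of the $T_sS$-component, with integral one over $T_sS$. Put

$$|\alpha|_s=\inf_{b\in\mathcal C_s^{k-1}}\big\|I_s\big(d\chi(r/\Lambda_0)\wedge\hat\alpha_s\big)+\delta b\big\|_s.\tag{5}$$

The map $I_s$ integrates forms over simplices. It is defined, together with the constant $\Lambda_0$, in Section 4.2. We show in Appendix B.3 that (5) is comparable to a smooth bundle metric.

**The limit.** Let $\mathcal H^k=\mathcal H_\Omega^k\oplus\bigoplus_j\mathcal H^k_{S,j}$. Let $D$ be the closure of $(\omega,\alpha)\mapsto(d\omega,-d\alpha)$ on the space $\mathcal D$ of pairs with $\omega\in\mathcal V$ and $\alpha$ smooth. Then

$$\Delta^k=D^*D+DD^*=\Delta^k_\Omega\oplus\bigoplus_j\Delta^{k-j-1}_{S,j}.$$

**Theorem 1.** *Almost surely the following holds for every $0\le k\le d$. The operator $\Delta^k$ has discrete spectrum and, counting multiplicities,*

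$$\lambda_i(\Delta_n^k)\to\lambda_i(\Delta^k)\qquad\text{for every }i .$$

*Let $u_n^i$ be corresponding orthonormal eigenvectors. Every subsequence has a further subsequence along which they converge strongly, in the sense of Section 3.3, to an orthonormal eigenbasis $w^i=(\omega^i,\alpha^i)$ of $\Delta^k$. Along it, for every continuous $f$ on $X$,*

$$\|fu_n^i\|^2\to A_k\int_\Omega f^2|\omega^i|^2p^{k+1}+\int_Sf^2|\alpha^i|_s^2,\tag{6}$$

*where $f$ acts on a cochain through its value at one vertex of each simplex.*

In particular, the limit is $\Delta_\Omega$ alone in all degrees if and only if every link has $\widetilde H^j(L;\mathbb R)=0$ for $j\le c/2-1$.

### 3.1 Boundary-type and Edge-type: Folding a Manifold

Say that $X$ is a *folding* of a compact Riemannian manifold $M$, possibly with boundary, if some homeomorphism $M\to X$ is smooth and isometric up to each side of a closed interior hypersurface. The strata are the components of this hypersurface and of $\partial M$.

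**Corollary 2.** *If $X$ is a folding of $M$, then $\Delta^k$ is the weighted Hodge Laplacian of $M$ with absolute boundary conditions. In particular it does not depend on the folding.*

**Proof.** There is no singular part, since $c=1$. Forms in $\mathcal V$ have the same pullback to the crease from both sides, so they lie in the maximal domain of $d$ on $M$.

Conversely, forms $\omega$ smooth up to $\partial M$ are dense in that domain. Let $g_t(y,r)=(y,r\chi(r/t))$. Then $g_t^*\omega\in\mathcal V$ equals $\omega$ for $r>2t$. It and its differential are bounded uniformly in $t$, so it converges to $\omega$ in the graph norm. ∎

### 3.2 Intersection-type: Intersection of Manifolds

**Corollary 3.** *Let $X=M_1\cup M_2$, where the $M_i$ are closed and have an intersection-type singularity along $S$ with $c\ge2$. Then*

$$\Delta^k=\Delta^k_{M_1}\oplus\Delta^k_{M_2}\oplus\Delta_S^{k-1}.$$

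*Here $\Delta_S$ is the Hodge Laplacian for squared norms $\int_S\rho_k|\alpha|^2$ on $(k-1)$-forms, with weights $\rho_k$ bounded above and below. If $c=2$ and $p_i$ is the density on $M_i$, assumed smooth across $S$, then*

$$\rho_k=\frac{2\pi A_k}{p_1^{-k-1}+p_2^{-k-1}},$$

*whatever the angles between the manifolds.*

**Proof.** In codimension at least two, logarithmic cutoffs around $S$ have gradients tending to zero in $L^2$. Forms vanishing near $S$ are therefore dense, in the graph norm, both in $\mathcal V$ and in the smooth forms on $M_1\sqcup M_2$. This identifies the regular part.

The only nonzero bundle is the trivial line bundle $\mathcal L^0$, which records the jump between the two sheets. Its norm is invariant under $O(T_sS)$, so it is a multiple of the Euclidean norm. For $c=2$ the link is two unit circles, and (4) is $2\pi A_k\min\{p_1^{k+1}t_1^2+p_2^{k+1}t_2^2:t_1-t_2=1\}$. ∎

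**Example.** Sample uniformly from the unit 3-spheres in the subspaces $\{x_5=x_6=0\}$ and $\{x_3=x_4=0\}$ of $\mathbb R^6$. They meet in a circle. The coexact 1-form eigenvalues of a unit 3-sphere are $l^2$, $l\ge2$, with multiplicity $2(l^2-1)$. Hence the positive limits of eigenvalues of $B_2B_2^T/(n\varepsilon^5)$ are

$$(pA_2/A_1)\,l^2\quad\text{with multiplicity }4(l^2-1)+2,\qquad l\ge1 .$$

The lowest comes entirely from the circle. It is a quarter of the lowest value for two disjoint spheres.

### 3.3 Proof of Theorem 1

Replace $C_n^{d+1}$ by its cocycles, discard higher degrees, and put $\mathcal H^{d+1}=0$. This does not change $\Delta_n^k$ for $k\le d$. The following proposition is proved in Section 4 and the appendices. It also holds along subsequences.

**Proposition 4.** *Almost surely there are uniformly bounded linear maps $\mathcal P_n:C_n^k\to\mathcal H^k$ with the following properties. Write $u_n\rightharpoonup w$ if $\|u_n\|+\|\delta u_n\|$ is bounded and $\mathcal P_nu_n\to w$ weakly.*

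*(a) If $u_n\rightharpoonup w$, then $w\in\operatorname{dom}D$, $\delta u_n\rightharpoonup Dw$, and $\|w\|\le\liminf\|u_n\|$.*

*(b) For every $w\in\mathcal D$ there are $z_n\rightharpoonup w$ with $\|z_n\|\to\|w\|$.*

*(c) If $u_n\rightharpoonup0$, there are cochains $b_n$ with $\|b_n\|+\|u_n-\delta b_n\|\to0$.*

Say that $u_n\to w$ *strongly* if $u_n\rightharpoonup w$ and $\|u_n\|\to\|w\|$. In that case $\langle u_n,u_n'\rangle\to\langle w,w'\rangle$ whenever $u_n'\rightharpoonup w'$. To see this, apply (a) to $u_n+tu_n'$ and let $t\to0$ from both sides.

*Step 1: every $w\in\operatorname{dom}D$ has a sequence with $z_n\to w$ and $\delta z_n\to Dw$ strongly.* For $w\in\mathcal D$, take $z_n\to w$ and $z_n'\to Dw$ from (b). By (a) and (c), $\delta z_n-z_n'=\delta b_n+o(1)$ with $b_n\to0$. Then $z_n-b_n$ is the required sequence. A diagonal argument gives the general case, since weak convergence is metrizable on bounded sets.

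Put $\mathcal E_n(u)=\|\delta u\|^2+\|\delta^*u\|^2$ and $\mathcal E(w)=\|Dw\|^2+\|D^*w\|^2$.

*Step 2: if $\|u_n\|^2+\mathcal E_n(u_n)$ is bounded, a subsequence converges strongly to some $w$, and $\mathcal E(w)\le\liminf\mathcal E_n(u_n)$ along it.* Pass to a subsequence with $u_n\rightharpoonup w$, and take $z_n\to w$. By (c),

$$\langle u_n,u_n-z_n\rangle=\langle\delta^*u_n,b_n\rangle+o(1)\to0 .$$

Hence $\|u_n\|\to\|w\|$. For $w'\in\operatorname{dom}D$ and its sequence $z_n'$ from Step 1,

$$|\langle w,Dw'\rangle|=\lim|\langle\delta^*u_n,z_n'\rangle|\le\|w'\|\liminf\|\delta^*u_n\| .$$

This bounds $D^*w$, and (a) bounds $Dw$.

*Step 3: every $w$ with $\mathcal E(w)<\infty$ is a strong limit of cochains with $\mathcal E_n(u_n)\to\mathcal E(w)$.* Work in all degrees together. The operator $D-D^*$ is skew-adjoint [6]. So $1+D-D^*$ is an isometry from the form domain, with squared norm $\|w\|^2+\mathcal E(w)$, onto $\mathcal H$. By density we may assume that $f=(1+D-D^*)w$ lies in $\operatorname{dom}D$.

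Take $f_n\to f$ from Step 1 and solve $(1+\delta-\delta^*)u_n=f_n$. Then $\|u_n\|^2+\mathcal E_n(u_n)=\|f_n\|^2$, and $\delta\delta^*u_n=\delta u_n-\delta f_n$ is bounded. Along subsequences, $u_n$ has a strong limit $\tilde w$ and $\delta^*u_n$ has a weak limit. Testing as in Step 2 shows that the latter is $D^*\tilde w$. Thus $(1+D-D^*)\tilde w=f$ and $\tilde w=w$.

The energies converge because $\|f_n\|\to\|f\|$. By the inequality of Step 2, they converge in each degree separately.

*Step 4: conclusion.* Let $w^l$ tend weakly to zero with bounded energy. A diagonal sequence from Step 3, together with Step 2, shows that $\|w^l\|\to0$. So $\Delta^k$ has discrete spectrum.

Apply Step 3 to the first $i$ eigenvectors of $\Delta^k$. Their mixed energies converge, by the same polarization as for inner products. The min–max principle gives $\limsup\lambda_i(\Delta_n^k)\le\lambda_i(\Delta^k)$.

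By Step 2, the first $i$ eigenvectors of $\Delta_n^k$ converge along subsequences to an orthonormal family. On its span the Rayleigh quotient is at most $\liminf\lambda_i(\Delta_n^k)$, which gives the opposite inequality. It also gives $\mathcal E(w^i)\le\lambda_i(\Delta^k)$, so by induction the $w^i$ are eigenvectors. Finally, Appendix B.3 shows that (6) holds for every strongly convergent sequence. ∎

## 4 Finite Sample Estimates

Randomness enters only through the next lemma.

**Lemma 5.** *Almost surely, for all sequences $o_n\in X$ and all $F\in C_c(\mathbb R^N)$,*

$$\frac1\kappa\sum_iF\Big(\frac{x_i-o_n}\varepsilon\Big)-\frac1{\varepsilon^d}\int F\Big(\frac{x-o_n}\varepsilon\Big)p(x)\,dx\to0 .$$

**Proof.** Fix rational $t,t'\in(0,1)$ and a grid of cubes of side $t'\varepsilon$. At most $Cn$ cubes meet $X$, and each has expected count at most $C\kappa$. By Bernstein's inequality, some count differs from its mean by more than $t\kappa$ with probability at most $Cn\,e^{-t^2\kappa/C}$. This is summable in $n$. Apply Borel–Cantelli and the uniform continuity of $F$. ∎

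We work on this event from now on. For fixed $t$, balls of radius $t\varepsilon$ centred on $X$ contain between $\kappa/C$ and $C\kappa$ samples. Hence $\|\delta\|\le C/\varepsilon$.

Spheres are null for $\mu_s$, because a ray meets a sphere at most twice. So after rescaling, sums of continuous functions over simplices converge to integrals over the tangent cone or plane.

### 4.1 Contracting the Complex Locally

**Lemma 6.** *Fix $\Lambda\ge1$. For large $n$, every ball $B(x,\Lambda\varepsilon)$ with $x\in X$ lies in a ball $B$ of radius at most $C\varepsilon$ with the following property. On the Rips complex of the samples in $B$ there is an operator $Q$ of degree $-1$, with $\|Q\|\le C\varepsilon$, such that $u=\delta Qu+Q\delta u$ in degrees $1,\dots,d+1$, and $u-Q\delta u$ is constant in degree $0$.*

**Proof.** For $R\ge1$ put $t=1/(2R^2)$. Call $B=B(o,R\varepsilon)$, $o\in X$, *good* if for every $x\in X\cap B$ the point $x'=o+(1-t)(x-o)$ is within $t\varepsilon/20$ of $X$.

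If $r(x)\ge\Lambda'\varepsilon$, with $\Lambda'$ large in terms of $\Lambda$, then $X$ is nearly flat around $x$ and $B(x,\Lambda\varepsilon)$ is good. Otherwise $B(\pi(x),(\Lambda+\Lambda')\varepsilon)$ is good for large $n$, by convergence to the tangent cone. It therefore suffices to treat a good ball. Normalize lengths so that $o=0$ and $\varepsilon=1$.

Move each sample $x\in B$ to a uniformly random sample $y\in B(x',t/10)\subset B$. Each outcome has probability at most $C/\kappa$. Order the samples by norm. Let $x_0<\dots<x_k$ be a simplex and move its vertices independently. For $i\le j$ we have $2x_j\cdot(x_i-x_j)\le-|x_i-x_j|^2$, so

$$|x_i-(1-t)x_j|^2\le(1-t)|x_i-x_j|^2+t^2R^2\le1-t/2 .$$

Hence $|x_i-y_j|\le1$. Also $|y_i-y_j|\le1-t+t/5\le1$. We may thus define

$$Fu(x_0,\dots,x_k)=\mathbb E\,u(y_0,\dots,y_k),\qquad Gu(x_0,\dots,x_k)=\sum_i(-1)^i\,\mathbb E\,u(x_0,\dots,x_i,y_i,\dots,y_k).$$

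The prism identity gives $F-1=\delta G+G\delta$.

A tuple in the $i$-th term of $G$ arises from at most $(C\kappa)^{k-i}$ simplices, each time with probability at most $(C/\kappa)^{k-i+1}$. Jensen's inequality gives $\sum(Gu)^2\le C\kappa^{-1}\sum u^2$. In the norms (2) this says $\|G\|\le C\varepsilon$. Likewise $\|F\|\le C$.

After a number $l=l(R)$ of moves, every point lies in $B(0,1/4)$. Let $G_0u$ be the expectation of $u(y,y_0,\dots,y_k)$, where the $y_i$ have been moved $l$ times and $y$ is an independent uniform sample in $B(0,1/4)$. The same count gives $\|G_0\|\le C\varepsilon$. Moreover $\delta G_0+G_0\delta=F^l$, up to a constant function in degree zero. Take $Q=G_0-G(1+F+\dots+F^{l-1})$. ∎

### 4.2 From Cochains to Forms and Back

Put $\ell=\Lambda_0\varepsilon$. Choose $\Lambda_0\ge8$ so large that the nearest point map $q$ onto $X$ is smooth, with bounded derivative, at points within $2\varepsilon$ of $X$ where $r\ge\ell/8$. Require the same for the cones $X_s$ with $\varepsilon=1$.

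Let $V_n\subset\mathcal V$ consist of the forms that are basic on $\{r<\ell\}$. Define

$$\omega^\sharp(x)=\sup_{|y-x|\le\varepsilon}|\omega(y)|,\qquad\|\omega\|_\sharp=\|\omega^\sharp\|_{L^2}.$$

Replacing the radius $\varepsilon$ by $C\varepsilon$ gives an equivalent norm.

**Integration.** Let $\omega\in V_n$ equal $\pi^*\beta$ near $S$, and put $\tilde q(y)=y+\chi(8r/\ell)(q(y)-y)$. Extend $\omega$ to the $2\varepsilon$-neighbourhood of $X$ as $q^*\omega$ on $\{r>\ell/4\}$ and as $(\pi\circ\tilde q)^*\beta$ on $\{r<\ell/2\}$. The two formulas agree on the overlap.

Let $I\omega(\sigma)$ be the integral of this extension over the affine simplex $\sigma$. Stokes' theorem gives $\delta I=Id$. The same construction on $X_s$, with $\varepsilon=1$, defines $I_s$.

**Interpolation.** Let $g:X\to X$ be the map $(y,r)\mapsto(y,r\chi(r/\ell))$. Normalize the functions $1-\chi(4|g(x)-x_i|/\varepsilon)$ to a partition of unity $\phi_i$, and set

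$$Wu=\sum_{i_0,\dots,i_k}u(x_{i_0},\dots,x_{i_k})\,\phi_{i_0}\,d\phi_{i_1}\wedge\dots\wedge d\phi_{i_k}\in V_n .$$

Only Rips simplices contribute. Since $\sum\phi_i=1$, we have $dW=W\delta$ and $W1=1$.

On $\{r>\ell/2\}$ we have $|\nabla^l\phi_i|\le C_l\kappa^{-1}\varepsilon^{-l}$. Counting simplices and using Cauchy–Schwarz gives

$$\|I\omega\|\le C\|\omega\|_\sharp,\qquad \|Wu\|_\sharp+\varepsilon^l\|1_{r>\ell/2}\nabla^lWu\|_\sharp\le C_l\|u\|,\qquad|WI\omega|(x)\le C\sup_{B(x,C\varepsilon)}|\omega|.\tag{7}$$

Call a sequence $\omega_n\in V_n$ *tame* if $\varepsilon^l\|1_{r>\ell/2}\nabla^l\omega_n\|_\sharp$ is bounded for each $l\ge0$, and the same holds for $d\omega_n$. Then $\|\omega_n\|_\sharp$ and $\|d\omega_n\|_\sharp$ are bounded too. If $\|u_n\|+\|\delta u_n\|$ is bounded, then $Wu_n$ is tame.

**Proposition 7.** *There is an operator $H$ with $\|H\|\le C\varepsilon$ such that, in degrees at most $d+1$,*

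$$u=IWu+\delta Hu+H\delta u.\tag{8}$$

**Proof.** Call an operator *local* if its value on a simplex depends only on simplices within $C\varepsilon$. We construct local operators $H_k$ on $C_n^k$ by induction, starting from $H_0=0$.

The operator $T=1-IW-\delta H_k$ on $C_n^k$ is local and bounded. It kills constants if $k=0$. If $k\ge1$ it kills coboundaries, by (8) in degree $k-1$.

Partition the $k$-simplices into classes using an $\varepsilon$-net, with indicators $1_i$. Choose balls $B_i$ from Lemma 6 so that $1_iTu$ depends only on $u|_{B_i}$. Then

$$1_iTu=1_iTQ_i\delta u,$$

where $Q_i$ includes restriction to $B_i$ and extension by zero. Put $H_{k+1}=\sum_i1_iTQ_i$. This operator is local and satisfies $H_{k+1}\delta=T$. Its norm is at most $C\varepsilon$ because the $B_i$ have bounded overlap. ∎

## 5 Discussion of Impact on Topological Inference

Theorem 1 says that the number of eigenvalues of $\Delta_n^k$ tending to zero is

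$$\dim\ker\Delta_\Omega^k+\sum_{0\le j\le c/2-1}\dim H^{k-j-1}(S;\mathcal L^j).$$

In the example of Section 3.2 these counts are $2,1,1,2$ for $k=0,\dots,3$, while the Betti numbers are $1,0,1,2$.

Suppose now that $\Omega$ is orientable and all strata have $c\ge2$. By logarithmic cutoffs, $\mathcal H_\Omega$ is the minimal $L^2$ de Rham complex, that is, the closure of $d$ on compactly supported forms. Its cohomology depends only on the quasi-isometry class of the metric.

Hunsicker and Mazzeo [10], following Cheeger [8], identify this cohomology for metrics $g_S+dr^2+r^2g_L$. It is the middle intersection cohomology $IH^*(X)$ that retains the cohomology of the link in degrees at most $c/2-1$. Hence $\dim\ker\Delta_\Omega^k=\dim IH^k(X)$.

Persistent intersection homology [5] takes a stratification as input. Here concentration separates the two kinds of eigenvectors without one.

**Corollary 8.** *Under these assumptions, let $\lambda>0$ be smaller than the first positive eigenvalue of $\Delta^k$. Let $\Theta_n$ be the matrix of the spectral projection of $\Delta^k_n$ onto $[0,\lambda]$, and let $N_k$ be the number of $k$-simplices. Almost surely,*

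$$\sum_\sigma\min\Big\{\Theta_n(\sigma,\sigma),\ \frac{\log(1/\varepsilon)}{N_k}\Big\}\to\dim IH^k(X).$$

The proof is in Appendix B.4.

## Appendix A. Proofs for Forms near the Singular Set

### A.1 Periods

Work in a chart $U$ and fix a metric on $L$. Let $\xi_0=1,\xi_1,\dots$ be an orthogonal basis of the harmonic forms on $L$. Let $j_a$ be the degree of $\xi_a$, and put $\gamma_a=c-1-2j_a$. Hodge decomposition along $L$ gives

$$\omega=\sum_a\omega_a\wedge\xi_a+dh\omega+hd\omega,\qquad(d\omega)_a=d\omega_a.\tag{9}$$

Here the $\omega_a$ are forms in $(s,r)$, and $h$ is $d_L^*$ times the Green operator of $L$, with the usual sign. For $\omega\in V_n$, the forms $h\omega$ and $\omega_a$ with $a\ge1$ vanish on $\{r<\ell\}$.

Put $G_a(s)^2=\int_{\ell/2}^{r_0}(\omega_a^\sharp)^2r^{\gamma_a}dr$. Then

$$\|r^{-1}h\omega\|_\sharp+\|G_a\|_{L^2(U)}\le C\|\omega\|_\sharp.\tag{10}$$

The bound on $G_a$ follows from $|\omega_a|\le Cr^{j_a}\int_L|\omega|\,d\theta$. If $c=1$, then $h=0$. Otherwise the kernel of $h$ is $O(\mathrm{dist}(\theta,\theta')^{2-c})$. Splitting the integral at distance $C\varepsilon/r$ gives

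$$r^{-1}(h\omega)^\sharp(s,r,\theta)\le C\omega^\sharp(s,r,\theta)+C\int_L\mathrm{dist}(\theta,\theta')^{2-c}\,\omega^\sharp(s,r,\theta')\,d\theta',$$

with radius $C\varepsilon$ in the suprema on the right. The kernel is integrable on the $(c-1)$-manifold $L$, so Schur's test applies.

Call $a$ *active* if $a\ge1$ and $\gamma_a\ge1$. The classes of the active $\xi_a$ are flat frames of the bundles $\mathcal L^j$. The critical case is $\gamma_a=1$. To each $j\le c/2-1$ we attach a number $\nu_j\to\infty$ and a function $\chi_{n,j}(r)$ increasing from $0$ to $1$.

- In the subcritical case, $\nu_j=\varepsilon^{j+1-c/2}$ and $\chi_{n,j}=\chi(r/\ell)$.
- In the critical case, $\nu_j=\sqrt\tau$ and
$$r\chi_{n,j}'(r)=\frac{1+o(1)}\tau\,\chi\Big(\frac{\log(1/r)}{\sqrt\tau}\Big)\chi\Big(\frac{\log(r/\varepsilon)}{\sqrt\tau}\Big),$$
where $1+o(1)$ is the normalizing constant.

In both cases $\nu_j^2\int((\chi_{n,j}')^\sharp)^2r^{c-1-2j}dr\le C$.

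Let $\iota$ be contraction with $\partial_r$, and put $\chi_0(r)=1-\chi(4r/r_0)$. For active $a$, define the *period*

$$P_a\omega=\int_0^{r_0}\chi_0\,\iota\omega_a\,dr,$$

a form on $U$. Cauchy–Schwarz and the identity $d\iota+\iota d=\partial_r$ give

$$\|P_a\omega\|_\sharp\le C\nu_{j_a}\|\omega\|_\sharp,\qquad P_ad\omega+dP_a\omega=-\int\chi_0'\,\omega_a^{\rm tan}\,dr.\tag{11}$$

Here $\omega_a^{\rm tan}$ is the part without $dr$. The last integral has norm at most $C\|\omega\|_\sharp$.

A tame sequence has *local limits* $(\omega,\alpha^U)$ if $\omega_n\to\omega$ weakly in $L^2(\Omega)$ and, in each chart,

$$\sum_{a\text{ active}}\nu_{j_a}^{-1}P_a\omega_n\otimes[\xi_a]\to\alpha^U\quad\text{weakly in }L^2(U).$$

Local limits always exist along a subsequence.

### A.2 Compactness

**Lemma 9.** *If a tame sequence has all local limits zero, then $\omega_n=d\varphi_n+\psi_n$ with $\varphi_n,\psi_n\in V_n$ and $\|\varphi_n\|_\sharp+\|\psi_n\|_\sharp\to0$.*

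**Proof.** Call a sequence with this conclusion *negligible*. Consider first forms supported in a fixed compact subset of Euclidean space, tending weakly to zero, with $\|\omega_n\|_\sharp+\|d\omega_n\|_\sharp$ bounded. For a mollifier $\varrho_t$ of radius $t$,

$$\omega-\varrho_t*\omega=dT_t\omega+T_td\omega,\qquad T_t\omega(x)=\int\!\!\int_0^1\varrho_t(y)\,\iota_y\omega(x-\lambda y)\,d\lambda\,dy.$$

We have $\|T_t\omega\|_\sharp\le t\|\omega\|_\sharp$, and $\varrho_t*\omega_n\to0$ uniformly for fixed $t$. So such sequences are negligible. We refer to this as the Euclidean case.

Now use a partition of unity whose members are basic near $S$. Multiplication by them preserves the hypotheses, since changing the radial cutoff changes a period by $O(1)=o(\nu_j)$. Pieces away from $S$ fall under the Euclidean case. We may therefore assume that $\omega_n$ is supported in a fixed compact subset of $U\times[0,r_0/4)\times L$.

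Define $K\omega=h\omega+\sum_aK_a\omega\wedge\xi_a$, where

$$K_a\omega=\begin{cases}-\int_r^{r_0}\iota\omega_0\,dr',&a=0,\\[2pt] \int_0^r\iota\omega_a\,dr',&a\ge1,\ \gamma_a\le0,\\[2pt] -\int_r^{r_0}\iota\omega_a\,dr'+(1-\chi_{n,j_a})P_a\omega,&a\text{ active.}\end{cases}$$

The form $K\omega$ is basic on $\{r<\ell\}$. By (9) and $d\iota+\iota d=\partial_r$,

$$\omega=dK\omega+Kd\omega+\sum_{a\text{ active}}d\chi_{n,j_a}\wedge P_a\omega\wedge\xi_a.\tag{12}$$

The last sum is negligible for $\omega=\omega_n$. Indeed, the Euclidean case applies on $U$ to $\nu_{j_a}^{-1}P_a\omega_n$. The map $\psi\mapsto\nu_{j_a}d\chi_{n,j_a}\wedge\psi\wedge\xi_a$ is bounded for the norms $\|\cdot\|_\sharp$ and anticommutes with $d$.

In each of the three cases, Cauchy–Schwarz gives $((K_a\omega)^\sharp)^2r^{\gamma_a}\le CG_a(s)^2$. For active $a$ with $\gamma_a=1$, this uses $(1-\chi_{n,j_a})\sqrt\tau\le C\sqrt{\log(1/r)}$. Fix a small $t>0$ and put $f=1-\chi(r/t)$. Together with (10), we get for large $n$

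$$\|fK\omega\|_\sharp\le C\sqrt t\,\|\omega\|_\sharp.\tag{13}$$

Subtract from $\omega_n$ the last sum in (12) and $d(fK\omega_n)+fKd\omega_n$. For large $n$ the remainder is

$$(1-f)\omega_n-df\wedge K\omega_n,$$

with differential $(1-f)d\omega_n-df\wedge Kd\omega_n$. Both are bounded in $\|\cdot\|_\sharp$ and supported in $\{r\ge t\}$.

On the support of $df$, the operator $K$ is eventually independent of $n$ and bounded on $L^2$. So the remainder tends weakly to zero, and it is negligible by the Euclidean case. Letting $t\to0$ in (13) finishes the proof. ∎

## Appendix B. Proofs for the Limit of the Inner Product

### B.1 Points away from the Singular Set

**Lemma 10.** *Let $\omega_n,\eta_n\in V_n$ be $k$-forms with $\|\omega_n\|_\sharp+\varepsilon\|1_{r>\ell/2}\nabla\omega_n\|_\sharp+\|\eta_n\|_\sharp$ bounded. Suppose that $\varepsilon\|\nabla\eta_n\|_\sharp\to0$ and that $r/\varepsilon\to\infty$ uniformly on the support of $\eta_n$. Then*

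$$\langle I\omega_n,I\eta_n\rangle-A_k\int\langle\omega_n,\eta_n\rangle p^{k+1}\to0,\qquad\varepsilon\|\delta^*I\eta_n\|\to0 .$$

**Proof.** First take $X=\mathbb R^d$ and $\varepsilon=p=1$, with integrals in place of sums. Then $\langle I\omega,I\eta\rangle$ is the integral of

$$\frac{\omega_{x+y}(v)\,\eta_{x+y'}(v)}{(k+1)!\,k!^2}$$

over $x$, over $v$ as in (3), and over independent uniform points $y,y'$ of the simplex $(0,v)$. Replacing $y'$ by $y$ costs at most $C\|\omega\|_{L^2}\|\nabla\eta\|_{L^2}$. What remains is $A_k\int\langle\omega,\eta\rangle$, by $O(d)$-invariance.

Next, $\delta^*I\eta(x_1,\dots,x_k)$ is the integral of $I\eta(x_0,\dots,x_k)$ over $x_0\in\bigcap_{i\ge1}B(x_i,1)$. This region is symmetric under reflection through the affine span of $x_1,\dots,x_k$. For constant $\eta$ the integrand is odd. Hence $\|\delta^*I\eta\|\le C\|\nabla\eta\|_\sharp$.

In general, split $\eta_n$ by a partition of unity at scale $M\varepsilon$, with $M$ fixed. After rescaling any one piece, $X$ tends to a plane and $p$ to a constant, and Lemma 5 applies. By Arzelà–Ascoli, the inner product and $\varepsilon^2\|\delta^*I\,\cdot\,\|^2$ differ from their flat counterparts by $o(\varepsilon^d)$ times products of the rescaled local $C^1$ norms, uniformly over the pieces.

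These errors sum to $o(1)$ by hypothesis. The flat errors sum to $O(1/M)+o(1)$ by bounded overlap. Let $M\to\infty$. ∎

Apply (8) to $u=I\omega$, for a fixed compactly supported $\omega$, and pair with $I\eta$ for a test form $\eta$. Lemma 10 gives

$$WI\omega\to\omega\quad\text{weakly in }L^2_{\rm loc}(\Omega).\tag{14}$$

By locality, this also applies to sequences that eventually equal a fixed smooth form on each compact subset of $\Omega$.

### B.2 Test Cochains

Fix a connection on $Y\to S$. For smooth $\alpha\in\mathcal H^k_{S,j}$, it turns $\hat\alpha$ into a form $\tilde\alpha$ on $Y$. In any chart, $\tilde\alpha$ is $\hat\alpha$ plus terms with fewer than $j$ differentials $d\theta$. Since $\hat\alpha$ is closed along $L$, we have $|\tilde\alpha|+|d\tilde\alpha|\le Cr^{-j}$. For $w=(\eta,(\alpha_j))\in\mathcal D$, put

$$J_nw=\eta+\sum_j\nu_j\,d\chi_{n,j}\wedge\tilde\alpha_j .$$

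This sequence is tame, and its local limits are the restrictions of $w$. Indeed, the periods of $\eta$ are bounded, and the $j$-th term concentrates on $S$. The normalized period of that term is the corresponding coefficient of $\alpha_j$ if $j_a=j$. It is zero if $j_a>j$, and $O(\nu_j/\nu_{j_a})=o(1)$ if $j_a<j$.

**Lemma 11.** *Let $w\in\mathcal D$ and $t>0$. There are cochains $z_n=IJ_nw+\varepsilon\delta b_n$, with $\|b_n\|$ bounded, such that*

$$\limsup\|z_n\|\le\|w\|+t,\qquad\limsup\varepsilon\|\delta^*z_n\|\le Ct .$$

*Moreover, let $\omega_n$ be tame with local limits $(\omega,\alpha^U)$. Suppose that charts on which $\alpha^U=\alpha'$ cover the support of the singular part of $w$. Then*

$$\limsup\big|\langle I\omega_n,z_n\rangle-\langle(\omega,\alpha'),w\rangle\big|\le Ct\limsup\|\omega_n\|_\sharp.\tag{15}$$

**Proof.** We treat the regular, critical and subcritical parts of $w$ separately. Their cochains carry their mass on asymptotically disjoint sets, so the squared norms add. To prove (15), we may pass to subsequences and use a partition of unity on $S$ to work in one chart.

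**Regular part.** Take $z_n=I\eta$. Apply Lemma 10 to $\eta_n=\chi(r/\sqrt\varepsilon)\eta$, noting that $\|\eta_n-\eta\|_\sharp\to0$.

**Critical part.** Take $z_n=I\eta_n$ with $\eta_n=J_n\alpha$. It is supported where $e^{\sqrt\tau}\varepsilon\le r\le e^{-\sqrt\tau}$, and Lemma 10 applies.

At a cost $o(1)$, replace the metric by $g_S+dr^2+r^2g_{L_s}$, the density by $p(s,0,\theta)$, and $\tilde\alpha$ by $\hat\alpha$. Since $\tau\int(\chi_{n,j}')^2r\,dr\to1$, we get $\|z_n\|\to\|\alpha\|$.

Let $d^*$ be the formal adjoint for this metric and the weight $p^{k+1}$. We claim that $\|r\,d^*\eta_n\|_{L^2}\to0$. There are three contributions.

- The part along $L$ vanishes because $\hat\alpha$ is harmonic.
- The part along $S$ is bounded in $L^2$, and $r\to0$ on the support.
- The radial part is $\pm\sqrt\tau\,r^{-1}(r\chi_{n,j}')'\hat\alpha$. After multiplication by $r$ its norm is $O(\tau^{-1/2})$.

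By (10), the terms $dh\omega_n$ and $hd\omega_n$ in (9) therefore contribute $o(1)$ to the pairing with $\eta_n$. The term $a=0$ contributes nothing, by degree or because $\hat\alpha$ has mean zero. What remains is

$$A_k\sum_{a\text{ active},\ j_a=j}\int_U\int_{L_s}\Big\langle\Big(\frac1{\sqrt\tau}\int\tau r\chi_{n,j}'\,\iota\omega_{n,a}\,dr\Big)\wedge\xi_a,\ \hat\alpha\Big\rangle p^{k+1}.$$

We have $\int_\ell^{r_0}(\tau r\chi_{n,j}'-\chi_0)^2\,dr/r=o(\tau)$. By Cauchy–Schwarz, the inner bracket is the normalized period up to $o(1)$ in $L^2(U)$. The limit is $\langle\alpha',\alpha\rangle$, since all closed representatives of $\alpha'$ have the same inner product with $\hat\alpha$.

**Subcritical part.** Here $\alpha$ is the sum of the subcritical components, and on the cone we write $\chi$ for $\chi(r/\Lambda_0)$. Let $\mathcal C^k$ be the direct integral of the spaces $\mathcal C_s^k$ over $S$. On it $\delta$ is bounded.

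Let $Z(\alpha)$ be the orthogonal projection of $I_s(d\chi\wedge\hat\alpha)$ onto $\ker\delta^*$. Coordinate reflections of $T_sS$ act isometrically and commute with $I_s$ and $\delta$. Distinct coordinate forms on $T_sS$ transform by distinct characters, so different $j$ give orthogonal projections. By (5), $\|Z(\alpha)\|=\|\alpha\|$.

*Construction.* A *profile* is an element $z(s;v)$ of $\mathcal C^k$ that is continuous and vanishes for large $r(v_0)$. Profiles are dense. Say that $z_n$ *has profile* $z$ if it is supported within $O(\varepsilon)$ of $S$ and

$$\varepsilon^{c/2-k}z_n(s_n+\varepsilon v^n)\to z(s;v)$$

whenever $s_n\to s$ in $S$, $v^n\to v$, and the tuples $s_n+\varepsilon v^n$ are simplices.

Every profile occurs. Extend it continuously to ambient tuples, preserving alternation and translation invariance. Then evaluate at $(\sigma-s)/\varepsilon$, where $s$ is the projection of the barycentre of $\sigma$, and multiply by $\varepsilon^{k-c/2}$.

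By Lemma 5, $\varepsilon\delta z_n$ and $\varepsilon\delta^*z_n$ have profiles $\delta z$ and $\delta^*z$. To compute norms, insert into (2) the identity

$$\varepsilon^{-m}\int\zeta\Big(\frac{x_0-s}\varepsilon\Big)ds=1+o(1),\tag{16}$$

where $s$ ranges over points of $S$ near the vertex $x_0$. Lemma 5 and dominated convergence give $\|z_n\|\to\|z\|$.

The sequence $IJ_n\alpha$ has profile $I_s(d\chi\wedge\hat\alpha)$. Choose a profile $b$, supported over the support of $\alpha$, such that

$$z=I_s(d\chi\wedge\hat\alpha)+\delta b\quad\text{satisfies}\quad\|z-Z(\alpha)\|\le t .$$

Let $b_n$ have profile $b$. Then $z_n=IJ_n\alpha+\varepsilon\delta b_n$ has profile $z$, which gives the first two bounds.

*Blow-up.* Let $\Xi_n(s)$ be $\varepsilon^{c/2-k}$ times the pullback of $\omega_n$ by $(s',r,\theta)\mapsto(s+\varepsilon s',\varepsilon r,\theta)$, viewed as a form on $X_s$. By tameness, a subsequence converges weakly to some $\Xi$ in $L^2(U;H^l_{\rm loc}(\{r>\Lambda_0/2\}))$ for every $l$. For almost every $s$, the form $\Xi(s)$ has the following properties.

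- It is smooth, and basic for $r<\Lambda_0$.
- It is closed, because $d\Xi_n=O(\varepsilon)$.
- It is invariant under $T_sS$, because $\Xi_n(s+\varepsilon s')$ is a translate of $\Xi_n(s)$.

Lower semicontinuity gives $\int_U\|\Xi(s)\|_\sharp^2\,ds\le C\limsup\|\omega_n\|_\sharp^2$, where the norm is taken over a cross-section of the cone. For active $a$ with $\gamma_a\ge2$, the tails of the rescaled period integrals are uniformly small by Cauchy–Schwarz. Hence the coefficient of $[\xi_a]$ in $\alpha'$ is $\alpha'_a=\int_0^\infty\iota\Xi_a\,dr$.

By (16), $\langle I\omega_n,z_n\rangle=\int_UF_{n,s}(\Xi_n(s))\,ds+o(1)$, where $F_{n,s}$ is a rescaled sum over simplices in a bounded region. By Lemma 5 and convergence to the cone, $F_{n,s}$ converges uniformly on $C^1$-bounded sets of forms, and boundedly in $s$, to

$$\Xi\mapsto\frac1{(k+1)!}\int\zeta\,(I_s\Xi)\,z\,d\mu_s^{\otimes(k+1)} .$$

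Therefore

$$\langle I\omega_n,z_n\rangle\to\int_U\langle I_s\Xi(s),z\rangle_s\,ds.\tag{17}$$

*The class of the blow-up.* Fix $s$. By (9), $\Xi=dh\Xi+\sum\Xi_a\wedge\xi_a$, and each $\Xi_a$ is closed and invariant. Thus $\Xi_a^{\rm tan}$ is independent of $r$. It is zero: for $a\ge1$ it vanishes near $r=0$, and for $a=0$ it is square integrable. So $\Xi_a=dr\wedge f_a(r)$. Define

$$\Psi_a=\begin{cases}\int_0^rf_a,&\gamma_a\le1,\\[2pt] \int_0^rf_a-\chi\alpha_a',&\gamma_a\ge2,\ a\ge1,\\[2pt] -\int_r^\infty f_a,&\gamma_a\ge2,\ a=0 .\end{cases}$$

Hardy's inequality, in its logarithmic form when $\gamma_a=1$, gives

$$\int_2^\infty\frac{(\Psi_a^\sharp)^2}{(r\log r)^2}\,r^{\gamma_a}dr<\infty .$$

Replacing $\sum\alpha_a'\wedge\xi_a$ by another closed representative changes its product with $d\chi$ by the differential of an invariant form. That form can be taken basic for $r<\Lambda_0$ and zero for large $r$. For a change by a constant, use $d\chi=d(\chi-1)$.

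Let $\alpha''$ be the subcritical part of $\alpha'$. Using also (10), we obtain

$$\Xi=d\chi\wedge\hat\alpha''+d\Psi,\qquad\frac{\Psi^\sharp}{(2+r)\log(2+r)}\in L^2,$$

with $\Psi$ invariant and basic for $r<\Lambda_0$.

The cutoffs $f_R=1-\chi(\log r/\log R)$, formed with the original function $\chi$, satisfy $|df_R|\le C/(r\log r)$. Hence $\|d(f_R\Psi)-d\Psi\|_\sharp\to0$ as $R\to\infty$. So $I_sd\Psi$ lies in the closure of the range of $\delta$, and

$$\int_U\langle I_s\Xi,Z(\alpha)\rangle_s\,ds=\langle Z(\alpha''),Z(\alpha)\rangle=\langle\alpha',\alpha\rangle .$$

With (17) and $\|z-Z(\alpha)\|\le t$, this proves (15). ∎

### B.3 Proof of Proposition 4

**The norm (5) is nondegenerate.** The upper bound is clear. For the lower bound, let $\alpha$ be smooth of subcritical type $j$, and let $a$ be active with $j_a=j$. Put

$$\varphi_n=WI(\chi_{n,j}\tilde\alpha),\qquad\psi_n=WI(\chi_{n,j}\,d\tilde\alpha),$$

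so that $WIJ_n\alpha=\nu_j(d\varphi_n-\psi_n)$.

By (7), the components $\varphi_{n,a}$ and $\psi_{n,a}$ are uniformly bounded. By (14), they converge weakly to $\alpha_a$ and $d\alpha_a$, which contain no $dr$. So $P_a\varphi_n$ and $P_a\psi_n$ tend weakly to zero, and (11) gives $P_ad\varphi_n\to\alpha_a$ as distributions.

By (11) again, $\nu_j^{-1}P_aW(\varepsilon\delta b_n)\to0$ as distributions. Thus $\nu_j^{-1}P_aWz_n\to\alpha_a$ weakly, and

$$\|\alpha_a\|_{L^2(U)}\le C\limsup\|z_n\|\le C(\|\alpha\|+t).$$

Let $t\to0$. Since $\alpha$ is arbitrary, (5) is bounded below by a smooth metric for almost every $s$.

**The maps $\mathcal P_n$.** Apply (15) with $w$ singular and supported in $U\cap U'$, once in each chart, and let $t\to0$. By nondegeneracy, $\alpha^U=\alpha^{U'}$ on the overlap. So local limits always patch to a global section. With a partition of unity $f_U$ on $S$, define

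$$\mathcal P_nu=\Big(Wu,\ \sum_Uf_U\sum_{a\text{ active}}\nu_{j_a}^{-1}P_aWu\otimes[\xi_a]\Big).$$

These maps are uniformly bounded by (7) and (11). By patching, $u_n\rightharpoonup w$ implies that the local limits of $Wu_n$ are the restrictions of $w$.

**Part (c).** Write $Wu_n=d\varphi_n+\psi_n$ by Lemma 9. By (7) and (8), the cochains $I\varphi_n+Hu_n$ have the required property.

**Part (a).** Let $u_n\rightharpoonup w'$. The graph of $d$ in $\mathcal H_\Omega$ is weakly closed, and $V_n\subset\mathcal V$. On the singular part, (11) shows that the limit of $\delta u_n$ is minus the distributional derivative of the limit of $u_n$. Since $S$ is closed, smooth forms are dense in the domain of that derivative. Hence $w'\in\operatorname{dom}D$ and $\delta u_n\rightharpoonup Dw'$.

For $w$ and $z_n$ as in Lemma 11, (8) gives

$$\langle u_n,z_n\rangle=\langle IWu_n,z_n\rangle+\langle Hu_n,\delta^*z_n\rangle+o(1).$$

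Therefore

$$\limsup|\langle u_n,z_n\rangle-\langle w',w\rangle|\le Ct\limsup\|u_n\|.\tag{18}$$

Letting $t\to0$ gives $|\langle w',w\rangle|\le\|w\|\liminf\|u_n\|$. Since $\mathcal D$ is dense, (a) follows.

**Part (b).** Take $w'\in\mathcal D$ and $u_n=IJ_nw'$. Compare (18) with (15) for $\omega_n=J_nw'$. Every weak limit point of $u_n$ has the same inner products with $\mathcal D$ as $w'$, so $u_n\rightharpoonup w'$.

The correction $\delta(\varepsilon b_n)$ tends weakly to zero by (a). Thus the cochains of Lemma 11 satisfy $z_n\rightharpoonup w$. Since $\delta z_n$ does not depend on $t$, letting $t\to0$ slowly proves (b). ∎

**Proof of (6).** If $u_n\to w'$ strongly and $z_n$ is as in Lemma 11, then

$$\limsup\|u_n-z_n\|^2\le\|w'-w\|^2+2t\|w\|+t^2.\tag{19}$$

For a function $f\in\mathcal V$, the cochain $fz_n$ differs by $o(1)$ from the test cochain for $fw$ built with the profile $fb$. Hence $\|fz_n\|=\|fw\|+O(t)+o(1)$. Letting $t\to0$ and $w\to w'$ in (19) gives $\|fu_n\|\to\|fw'\|$. Such functions $f$ are dense in $C(X)$. ∎

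### B.4 Proof of Corollary 8

By Theorem 1, along subsequences the range of $\Theta_n$ has an orthonormal basis $u_n^i$ converging strongly to a basis of $\ker\Delta^k$. After a fixed rotation, each limit is purely regular or purely singular. We have

$$\Theta_n(\sigma,\sigma)=\frac1{n(\kappa\varepsilon^2)^k}\sum_iu_n^i(\sigma)^2 .$$

The truncated sum is 1-Lipschitz in the $\ell^1$ norm of this diagonal. By (19), we may replace each $u_n^i$ by a test cochain of the same kind, with arbitrarily small error.

By Lemma 5, $N_k$ is comparable to $n\kappa^k$. Regular test cochains contribute at most $C/N_k$ to each diagonal entry, which is eventually below the threshold $\tau/N_k$. Singular test cochains are supported on $O(e^{-\sqrt\tau}N_k)$ simplices, and these contribute $O(\tau e^{-\sqrt\tau})$ after truncation. The limit is therefore the number of regular basis vectors, which is $\dim IH^k(X)$. ∎
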